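# Cascade: Near-Optimal Convergence for Differentially-Private Caches of Sublinear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache for a differentially-private (DP) database spends privacy budget whenever it must be corrected. Kostopoulou et al. proved that PMW-Bypass, the mechanism behind their Turbo cache, answers linear queries within error $\alpha$ using a histogram of $N$ bins and $O(\alpha^{-2}\log N)$ updates. We improve both the update count and the cache size, under pure DP and for adaptive queries. Given a one-time budget $\epsilon_0$ on $n$ rows, our cache, *Cascade*, converges with $\tilde O(\sqrt N+N/(\epsilon_0n))$ words. With full memory, it replaces $\log N$ by $\log\tilde O(N/(\epsilon_0n)^2)$. Once $\epsilon_0n$ exceeds a threshold $\tilde O(\sqrt N)$, it needs no updates. Here $\tilde O$ hides logarithmic factors and powers of $1/\alpha$. We give the tradeoff between size and updates, and prove a lower bound for all private caches that matches it when the budget is below $\sqrt N/n$, up to a constant factor and a hidden factor inside the logarithm.

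## 1 Introduction

Imagine a hospital network whose analysts query patient records through a DP interface. To stretch its privacy budget, it installs a cache that learns a histogram of the records and serves most queries from it. The analysts then ask for a few more attributes. Each attribute multiplies the size of the histogram and lengthens the training period, during which budget is spent. The administrators want to know how much of either cost is unavoidable.

The Turbo cache of Kostopoulou, Tholoniat, Cidon, Geambasu and Lécuyer [1] faces both costs. Its main theorem says that PMW-Bypass, a variant of private multiplicative weights (PMW) [2], makes
$$O\big((\tau\alpha)^{-2}\ln N\big)\tag{1}$$
updates with high probability. Here $N$ is the domain size, $\alpha$ is the target error and $\tau\le1/2$ is a safety margin. The cache stores $N$ numbers, which its authors identify as their main limitation. This raises the question: *how many updates does a private cache of a given size need?*

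We propose Cascade, which keeps the PMW-Bypass protocol and replaces its histogram. Fix the number of queries $k$, a failure probability $\beta$ and a set-up budget $\epsilon_0$. With $C$ a large absolute constant, put
$$a=\tau\alpha,\qquad \ell=\ln\frac{kN}{a\beta},\qquad \Gamma=\frac{C\ell^{16}}{a^6},\qquad s=\frac{\epsilon_0n}4 .$$
Throughout, $\tilde O$ hides powers of $\ell$ and $1/a$. For any integer $m$ with
$$\Gamma\max\{1,N/s\}\le m\le N,\tag{2}$$
Cascade stores $O(m\log k+\Gamma N/m)$ words. With probability $1-\beta$, it makes at most
$$U=\frac{8\ln(2e\Lambda)}{(\tau\alpha)^2}\quad\text{updates, where}\quad \Lambda=\max\Big\{1,\frac{\Gamma N^2}{s^2m}\Big\},\tag{3}$$
and none if $\Lambda=1$. Condition (2) implies $2e\Lambda\le N$, so (3) is never of larger order than (1).

We make three contributions. First, we stop training a bin once its weight has grown by a factor $\Lambda$, and serve it from a noisy count taken at set-up. This turns $\ln N$ into $\ln(2e\Lambda)$. Second, we store the histogram only on a random sample of bins. A chain of auxiliary histograms, in the style of recent robust streaming algorithms [6], keeps an adaptive analyst from exploiting the sample or the noise. Third, we prove a lower bound that has the same logarithmic form as (3) and becomes polynomial for caches much smaller than $N/s$.

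## 2 Background

**Threat model.** A trusted engine holds $n$ rows from a domain $\mathcal X$ of size $N$, with $n$ public. The analyst may know the database and may choose each query after seeing earlier answers. Privacy will hold even if the cache contents are revealed. Convergence requires that the analyst not see which bins are sampled.

**Differential privacy.** A mechanism is $\epsilon$-DP if replacing one row changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. Replacing $j$ rows then costs a factor $e^{j\epsilon}$. Adding Laplace noise of scale $\Delta/\epsilon$ to a vector of $\ell_1$ sensitivity $\Delta$ is $\epsilon$-DP.

**PMW-Bypass.** A heuristic sends each query down one of two branches. The *PMW branch* checks the histogram's estimate with a sparse vector (SV) test [5], and pays for a noisy answer and an update only if the test fails. The *bypass branch* always pays for a noisy answer, and updates the histogram if that answer is more than $\tau\alpha$ from the estimate. For (1) to hold with probability $1-\beta$, the analysis in [1] gives each release a budget of order $\ln(k/\beta)/(an)$. We use a budget of the same order.

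## 3 Cascade Overview

### 3.1 Design Goals

We keep the three formal goals of [1] and add a fourth.

- **(G1) Privacy:** the whole interaction is $\epsilon_G$-DP.
- **(G2) Accuracy:** with probability $1-\beta$, every answer is within $\alpha$.
- **(G3) Convergence:** there are few updates, for any workload and heuristic.
- **(G4) Size:** the cache need not store a number for every bin, or retain past queries.

### 3.2 Architecture

Cascade has three parts. A small *table* absorbs the heavy bins, so that the remaining mass is spread thinly enough to estimate by sampling. A *top level* learns that remaining mass from the engine's updates. Below it are $\lceil\log_2k\rceil$ *lower levels*, each of which learns to imitate the level above. Estimates come from the bottom level.

Level $j$ is resampled at least every $2^j$ queries. During its lifetime, it has to teach the level below only a few times, so little about its sample is exposed. This teaching uses no database access and costs no budget.

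## 4 Detailed Design

### 4.1 Notation

Let $\alpha,\beta\in(0,1)$, $\tau\in(0,1/2]$ and $k\ge2$. Let $p$ be the database's normalized histogram. A linear query is a function $q:\mathcal X\to[0,1]$, with answer $q\cdot p=\sum_vq(v)p(v)$. A word holds a bin name or a real number. Put
$$b=\frac{8\ell m}{\Gamma N},\quad D=\lceil\log_2k\rceil,\quad \gamma=\frac a{32D},\quad A=2+\ln N,\quad L=\Big\lceil\frac{4A^3}{\gamma^2}\Big\rceil,\quad \epsilon=\frac{16\ln(12k/\beta)}{an}.$$
Condition (2) gives
$$1\le\Lambda\le m/\Gamma\le Nb,\qquad b\le1,\qquad bs\ge8\ell,\qquad 2e\Lambda\le N.\tag{4}$$

### 4.2 Table and Levels

**Table.** In one pass over the domain, draw independent $Z_v\sim\mathrm{Lap}(1/s)$ and set
$$\tilde p(v)=\max\{0,\;p(v)+Z_v-b/2\}.$$
Store the first $\lfloor4/b\rfloor$ nonzero entries and set any others to zero. The *residual* is $p'=p-\tilde p$.

**Levels.** Each level $j\in\{0,\dots,D\}$ has a weight vector $w_j$ on $\mathcal X$, initially $1/N$ everywhere, and represents a histogram $g_j$. For $j<D$, we set $g_j=w_j$. At the top, bin $v$ is *frozen* if $w_D(v)\ge\Lambda/N$. We set $g_D(v)=p'(v)$ on frozen bins and $g_D(v)=w_D(v)$ elsewhere.

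**Samples.** These vectors are not stored in full. Split $\mathcal X$ into $m$ nonempty intervals $X_1,\dots,X_m$ of size at most $2N/m$. A *sample* consists of independent uniform bins $v_i\in X_i$. Each level has its own sample and stores only the weights of those bins. All weight changes act bin by bin, so the stored weights are exact.

At set-up, the top level also stores $p'(v_i)+Z_i'$, with independent $Z_i'\sim\mathrm{Lap}(1/s)$. We regard this noise as part of its sample. Level $j$ estimates $f\cdot g_j$ by
$$\hat g_j(f)=\sum_{i=1}^m|X_i|\,f(v_i)\,y_i ,$$
where $y_i=p'(v_i)+Z_i'$ at a frozen bin of the top level, and $y_i=w_j(v_i)$ otherwise.

To *reset* a lower level is to restore its weights to $1/N$ and draw a fresh sample. The top level is never reset.

### 4.3 The Cascade Protocol

**Estimate$(q)$**, for the $t$-th query:

1. Reset each level $j<D$ such that $2^j$ divides $t-1$.
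2. For $j=D-1,\dots,0$, run the following *test* until it passes, but at most $L+1$ times.
   - The test passes if $\hat g_{j+1}(f)-\hat g_j(f)\le3\gamma$ for all $f\in\{q,-q,\mathbf 1,-\mathbf 1\}$.
   - Otherwise, take the first violating $f$, make the *correction* $w_j\gets\min\{b,\,w_j(1+\frac{\gamma}{2A}f)\}$, and reset all levels below $j$.
3. Return $q\cdot\tilde p+\hat g_0(q)$.

**Update$(f)$:** multiply $w_D(v)$ by $1+af(v)/4$ at every unfrozen bin $v$, and reset all lower levels.

**Engine.** Each $\mathrm{Lap}$ below is a fresh Laplace variable of scale $1/(\epsilon n)$. Pay $\epsilon_0$ for set-up, then pay $3\epsilon$ and draw $\hat\alpha=\alpha/2+\mathrm{Lap}$. For each query $q$, compute $\hat q=\text{Estimate}(q)$ and let the heuristic pick a branch.

- *PMW branch.* If $|q\cdot p-\hat q|+\mathrm{Lap}<\hat\alpha$, output $\hat q$. Otherwise pay $4\epsilon$, output $R=q\cdot p+\mathrm{Lap}$, call $\text{Update}(\mathrm{sign}(R-\hat q)\,q)$, and redraw $\hat\alpha$.
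- *Bypass branch.* Pay $\epsilon$ and output $R=q\cdot p+\mathrm{Lap}$. If $|R-\hat q|>a$, call $\text{Update}(\mathrm{sign}(R-\hat q)\,q)$.

The engine halts if a payment would take its total above $\epsilon_G$. The heuristic may be any randomized function of the queries, estimates, SV outcomes and answers so far.

**Guarantees.** **(G1)** Cascade is $\epsilon_G$-DP (Theorem 1). **(G2)** With probability $1-\beta$, all its answers are $\alpha$-accurate (Theorem 2). **(G3)** On the same event, the update bound (3) holds (Theorem 7). **(G4)** The cache has $O(m\log k+\Gamma N/m)$ words, and its operations take $\tilde O(m+N/m)$ time per query (Theorem 7). If $s\ge\Gamma\sqrt N$, a variant makes no updates using $\tilde O(\sqrt N)$ words (Theorem 8).

## 5 Evaluation

Our evaluation is analytical. We compare Cascade with every cache in the following model.

An *$S$-bit cache* carries a state of $S\ge1$ bits from one query to the next, starting from a fixed state. It has unlimited computation and free read access to the database and to a random tape. Before query $t$ arrives, the state, database and tape determine an arbitrary predictor $P_t:\{0,1\}^{\mathcal X}\to\mathbb R$. The cache is *$\epsilon_G$-private* if $P_t$ is $\epsilon_G$-DP for every $t$ and every fixed $q_1,\dots,q_{t-1}$. Query $t$ is a *miss* if $|P_t(q_t)-q_t\cdot p|>\alpha$.

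Let $\epsilon_G\le1$, $\alpha\le1/8$ and $r=\lceil\epsilon_Gn\rceil$. For $4/\alpha^2\le r\le c\sqrt N/\alpha$, with $c$ a small constant, Theorem 10 shows that every such cache suffers, on some non-adaptive workload,
$$\Omega\left(\min\left\{k,\ \frac1{\alpha^2}\ln\frac{N^2}{\alpha^2r^2\min\{S,N\}}+\frac{N}{\alpha^3rS}\right\}\right)\tag{5}$$
expected misses.

Cascade fits this model with $P_t=\text{Estimate}$ and $S=O(m\ell^2)$. Its table, samples and noise can be recomputed from the database and tape. On Boolean queries, each weight is described by two $O(\ell)$-bit counters. Every miss causes an update (Theorem 2). For the comparison, take $\tau=1/2$, $\beta=1/k$, $\epsilon_0=\epsilon_G/2$, and never bypass. The remaining budget then covers all $U$ updates, because (2) forces $s\ge\Gamma$.

*Question 1: Is the update bound optimal?* Yes, in the range of Theorem 10, up to a constant factor and an $\tilde O(1)$ factor inside the logarithm. In particular, (3) and (5) agree up to a constant for every $m$ satisfying (2) with $N^2/(r^2m)\ge\Gamma$, provided $k\ge U$.

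*Question 2: Can a smaller cache converge?* In the same range, (5) shows that making only $\tilde O(1)$ misses on long workloads requires $N/(r\cdot\tilde O(1))$ bits. Cascade uses $\tilde O(N/r)$.

*Question 3: How large is the improvement?* Fix $\alpha$ and let $k=N$. Then (1) gives $O(\log N)$ updates with $N$ words. Cascade gives the following.

| $\epsilon_Gn$ | Words | Updates |
|---|---|---|
| $N^{0.4}$ | $\tilde O(N^{0.6})$ | $O(\log N)$ |
| $\sqrt N$ | $\tilde O(N)$ | $O(\log\log N)$ |
| $8\Gamma\sqrt N$ | $\tilde O(\sqrt N)$ | $0$ |

In the first row, any cache with $N^{0.59}$ bits suffers $\Omega(N^{0.01})$ misses.

## 6 Discussion

The results are asymptotic. We have not optimized $\Gamma$, which is far too large to give gains on the datasets of [1]. Cascade requires $\min\{s,N\}\ge\Gamma$, and we do not improve (1) otherwise. Our size and time bounds cover the cache, and exclude the database, the heuristic and the set-up pass. As in [1], a bypassed query costs budget even when it causes no update.

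The memory terms in (5) use queries with no short description. When queries are short, a cache can instead store those that caused updates and recompute its weights from them.

We do not match the polynomial term of (5) with an upper bound. We also do not claim that $\sqrt N$ words are optimal when $\epsilon_Gn\gg\sqrt N$.

## 7 Related Work

**Convergence.** PMW [2], iterative database constructions [3] and PMW-Bypass [1] bound updates through the mistake bound of an online learner. Hardt, Ligett and McSherry [4] suggest initializing with a noisy histogram to find frequent records, and our table follows that idea. Freezing also exploits noisy counts that are individually too small to detect. The linear weight update is from Cesa-Bianchi, Mansour and Stoltz [9], and capping weights is standard in smooth boosting [10].

**Error.** Fitzsimons [13] obtains the square-root error rate for offline queries under pure DP. Nikolov and Tang [12] answer adaptive queries with error within polylogarithmic factors of the workload's factorization norm, which is at most $\sqrt N$ in units of counts. These results optimize error, whereas ours concern updates as a function of cache size.

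**Small representations.** Earlier savings in PMW assume smooth data [2] or sparse queries [11]. Huh [8] gives efficient adaptive data analysis for dense distributions. We assume nothing about the data or the queries.

The closest technique to our levels is that of **Gribelyuk, Lin, Woodruff, Yu and Zhou** [6]. They make streaming sketches robust by placing learners and correctors on a tree of time blocks, so that each sketch is exposed only a few times. Our levels apply this principle to sampled multiplicative weights. We control exposure with the description-length argument of Dwork et al. [7].

**Lower bounds.** Dinur et al. [14] and Epasto, Lyu and Manurangsi [15] prove space lower bounds for private algorithms that must summarize their input data. Our model gives the cache the data for free. Peng and Rubinstein [18] study memory for non-private learning with experts. Our proof combines the correlation argument of fingerprinting bounds [16] with a planted-coordinate argument in the style of Shamir's hide-and-seek problem [17].

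## 8 Conclusion

For $\Gamma\ll\epsilon_Gn\ll\sqrt N$, a private cache needs about $N/(\epsilon_Gn)$ memory to converge quickly. With memory $m$ between that size and $N$, the optimal number of updates is about $\alpha^{-2}\log\big(N^2/(\epsilon_G^2n^2m)\big)$. Slightly above $\epsilon_Gn=\sqrt N$, updates become unnecessary. Cascade attains these bounds within the PMW-Bypass protocol.

## A Theorems and Proofs

### A.1 Notation

Draw all noise in advance. Let $E_1$ be the event that $|Z_v|\le b/4$ for all $v$. By (4), it fails with probability at most $Ne^{-2\ell}\le\beta/3$. On $E_1$, a nonzero table entry requires $p(v)>b/4$, so no entry is discarded. At such an entry $p'(v)=b/2-Z_v$, and elsewhere $p'(v)=p(v)\le3b/4$. Hence
$$0\le p'\le b,\qquad\|p'\|_1\le1 .$$

The engine uses at most $4k$ Laplace variables. Let $E_2$ be the event that all have magnitude at most $a/16$. It fails with probability at most $4k\cdot\beta/(12k)=\beta/3$.

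An *epoch* of a level is a period between consecutive resets. The top level has a single epoch. An *evaluation* of level $j$ computes $\hat g_j(q)$ and $\hat g_j(\mathbf 1)$. It is *accurate* if these are within $\gamma$ of $q\cdot g_j$ and $\mathbf 1\cdot g_j$, respectively. Each test evaluates two levels, and step 3 evaluates level $0$.

A level is *regular* if $0\le g_j\le b$ and $\|g_j\|_1\le A^2$. For the top level, we also require that at most $AN/\Lambda$ bins are frozen.

### A.2 Privacy and Accuracy

**Theorem 1 (Privacy).** *Cascade is $\epsilon_G$-DP, even if its table and levels are revealed.*

*Proof.* Fix the sampled bins and the coins of the analyst and heuristic. Include in the transcript the vector $p+Z$, the values $p'(v_i)+Z_i'$, all SV outcomes and all answers. Cache contents, queries and payments are then functions of the preceding transcript.

The density of a fixed transcript is a product of one factor per Laplace release and one per SV instance. Consider replacing one row.

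- Each of the two set-up releases has $\ell_1$ sensitivity at most $2/n$, given what precedes it. Together they contribute a ratio of at most $e^{4s/n}=e^{\epsilon_0}$.
- Each noisy answer contributes at most $e^\epsilon$.
- Each SV instance contributes at most $e^{3\epsilon}$. Raising its threshold by $1/n$, and the noise of its failing test (if any) by $2/n$, preserves its outcomes on the neighboring database [5].

Each exponent was paid for in advance, and the payments total at most $\epsilon_G$. ∎

**Theorem 2 (Accuracy).** *On $E_2$, every answer is within $\alpha$ of $q\cdot p$. Every answered query with $|\hat q-q\cdot p|>\alpha$ causes an update. Every update satisfies*
$$\mathrm{sign}(R-\hat q)\,(q\cdot p-\hat q)\ge7a/8.\tag{6}$$

*Proof.* Noisy answers have error at most $a/16$. A passed SV test implies $|q\cdot p-\hat q|<\alpha/2+a/8<\alpha$. A bypassed query with no update has $|q\cdot p-\hat q|\le17a/16<\alpha$. This proves the first two claims.

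A failed SV test implies $|q\cdot p-\hat q|\ge\alpha/2-a/8\ge7a/8$. A bypass update implies $|q\cdot p-\hat q|>15a/16$. In both cases the noise in $R$ is too small to change the sign. ∎

### A.3 Convergence

**Lemma 3 (Potential).** *For a vector $w^*\ge0$ and a number $M>0$, define, on positive vectors,*
$$\Phi(w)=\sum_v\Big[w^*(v)\ln\frac M{w(v)}+w(v)\Big].$$
*If $w\le M$, then $\Phi(w)\ge\|w\|_1$. If $w^*\le M$, then $\Phi(\min\{M,w\})\le\Phi(w)$. For $|f|\le1$ and $0<\eta\le1/2$,*
$$\Phi(w(1+\eta f))-\Phi(w)\le-\eta\,f\cdot(w^*-w)+\eta^2\|w^*\|_1 .$$

*Proof.* The first claim is immediate. The second holds because the $v$-th term is increasing for $w(v)\ge w^*(v)$. The third follows from $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. ∎

**Lemma 4 (Invariants).** *Assume $E_1$ and $E_2$. As long as all evaluations so far have been accurate:*

1. *every completed call to Estimate has $|\hat q-q\cdot(\tilde p+g_D)|\le a/8$;*
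2. *there have been at most $U\le L$ updates, and none if $\Lambda=1$;*
3. *every epoch of a lower level contains at most $L$ corrections;*
4. *all levels are regular.*

*Proof.* We use induction over the steps of the run. By (4) and $E_1$, levels are regular initially and after a reset. Also $U\le8A/a^2\le L$.

*Estimates.* By claim 3, each loop in step 2 ends with a passed test. A level that has passed does not change during the rest of the call. Thus $|\hat g_0(q)-\hat g_D(q)|\le3D\gamma$. Accuracy at the top gives a total error of at most $(3D+1)\gamma\le a/8$.

*Updates.* By claim 1 and (6), each call $\text{Update}(f)$ has
$$f\cdot(p'-g_D)\ge3a/4.$$
If $\Lambda=1$, all bins are frozen from the start and $g_D=p'$, so no update occurs.

In general, apply Lemma 3 with $w^*=p'$, $M=2\Lambda/N$, $\eta=a/4$, and with $f$ set to zero on frozen bins. Freezing ensures $w_D\le M$. The inner product in the lemma equals $f\cdot(p'-g_D)$. The potential starts at no more than $\ln(2e\Lambda)$, and each update lowers it by at least $3a^2/16-a^2/16=a^2/8$. This proves claim 2.

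It also gives $\|w_D\|_1\le\ln(2e\Lambda)\le\ln N$. Hence $\|g_D\|_1\le A-1$, and at most $AN/\Lambda$ bins are frozen. Unfrozen weights are below $\Lambda/N\le b$, so the top level is regular.

*Corrections.* Any change to level $j+1$ is accompanied by a reset of level $j$. So $g_{j+1}$ is fixed during an epoch of level $j$. When level $j$ is corrected, levels $j+1,\dots,D-1$ have already passed their tests in the current call. Those tests include $f=\pm\mathbf 1$, so
$$\|g_{j+1}\|_1\le\|g_D\|_1+(3D+2)\gamma\le A .$$
The violating $f$ satisfies $f\cdot(g_{j+1}-w_j)>\gamma$. Apply Lemma 3 with $w^*=g_{j+1}$, $M=b$ and $\eta=\gamma/(2A)$. The potential starts the epoch at no more than $A\ln(Nb)+1\le A^2$. Each correction lowers it by at least $\gamma^2/(4A)$. Hence there are at most $L$ corrections, and $\|w_j\|_1\le A^2$ throughout. Capping ensures $w_j\le b$. ∎

**Lemma 5 (One evaluation).** *Fix a table, a regular state of level $j$, and $f$ with $|f|\le1$. Over an independent sample,*
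$$\Pr\big[|\hat g_j(f)-f\cdot g_j|>\gamma\big]\le4\exp\Big(-\frac{\gamma^2\Gamma}{136\,\ell A^2}\Big).$$

*Proof.* The terms $|X_i|f(v_i)g_j(v_i)$ are independent, and their sum has mean $f\cdot g_j$. Each has magnitude at most $2Nb/m=16\ell/\Gamma$. Their variances sum to at most $(2Nb/m)\|g_j\|_1\le16\ell A^2/\Gamma$. By Bernstein's inequality, the sum deviates by more than $\gamma/2$ with probability at most $2\exp(-\gamma^2\Gamma/(136\ell A^2))$.

At the top level there is also the noise term $Y=\sum_i|X_i|f(v_i)Z_i'\,1[v_i\in H]$, where $H$ is the frozen set. For $|z|\le s/2$,
$$\mathbb Ee^{zZ_i'}=(1-z^2/s^2)^{-1}\le1+2z^2/s^2.$$
We have $|X_i|/s\le2/\Gamma$ by (2), and $\Pr[v_i\in H]=|H\cap X_i|/|X_i|$. So for $|\xi|\le\Gamma/4$,
$$\ln\mathbb Ee^{\xi Y}\le\frac{2\xi^2}{s^2}\sum_i|H\cap X_i|\,|X_i|\le\frac{4\xi^2AN^2}{\Lambda ms^2}\le\frac{4A\xi^2}\Gamma .$$
Taking $\xi=\pm\gamma\Gamma/(16A)$ gives $\Pr[|Y|>\gamma/2]\le2\exp(-\gamma^2\Gamma/(64A))$. Add the two bounds. ∎

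**Lemma 6 (All evaluations).** *Conditioned on $E_1\cap E_2$, all evaluations are accurate with probability at least $1-\beta/3$.*

*Proof.* Fix the table noise, the engine noise, and the coins of the analyst and heuristic. Draw the samples in advance, in order of use. At most $1+kD(D(L+1)+2)$ are needed.

*Each sample takes part in few failed tests.* Consider a sample of level $j$, up to the first inaccurate evaluation of the run. By Lemma 4, level $j$ is corrected or updated at most $L$ times in this epoch. The epoch lies within one aligned block of $2^j$ queries. If $j\ge1$, level $j-1$ therefore has at most $L+2$ epochs within it: the initial one, one started by the schedule, and one for each change to level $j$. Each contains at most $L$ corrections.

So the sample takes part in at most $B=L+L(L+2)$ failed tests, and in at most $2k$ passed tests. A test has five possible outcomes: a pass, or one of four violating functions. With $K=2k+B+1$, there are at most $(4K)^{B+1}$ outcome strings within these limits.

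*The outcomes determine the run.* Fix one sample $\Sigma$ and condition on all the others. Until its last evaluation, $\Sigma$ affects the queries and the vectors $w_0,\dots,w_D$ only through the outcomes of tests in which it takes part. Its only other possible use is in step 3, after which it is reset without being evaluated again.

For each outcome string, simulate the run with those outcomes supplied in place of the tests involving $\Sigma$. If the simulation reaches a further evaluation of $\Sigma$, then the query and the level's state at that point do not depend on $\Sigma$. Whenever that state is regular, Lemma 5 applies to both $q$ and $\mathbf 1$.

*Union bound.* By Lemma 4, the first inaccurate evaluation of the real run occurs in a regular state. It is therefore one of the simulated evaluations above. Since $A,D=O(\ell)$, we have $L=O(\ell^5/a^2)$. The number of pairs of a sample and a string is thus $\exp(O(L^2\ell))=\exp(O(\ell^{11}/a^4))$, with constants independent of $C$. By Lemma 5, each fails with probability at most $8\exp(-\Omega(C\ell^{11}/a^4))$. For large $C$, the total is at most $e^{-\ell}\le\beta/3$. ∎

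**Theorem 7 (Convergence and size).** *Assume (2). For every database, heuristic and adaptive analyst asking at most $k$ queries, with probability at least $1-\beta$, all answers are $\alpha$-accurate and Cascade makes at most $8\ln(2e\Lambda)/(\tau\alpha)^2$ updates, and none if $\Lambda=1$. The cache always occupies $O(m\log k+\Gamma N/m)$ words and takes $\tilde O(m+N/m)$ time per query.*

*Proof.* The events $E_1$, $E_2$ and that of Lemma 6 hold together with probability at least $1-\beta$. Apply Theorem 2 and Lemma 4.

The table has at most $4/b\le\Gamma N/m$ entries, and each of the $D+1$ levels has $O(m)$ words. A query causes one scan of the table, at most one update, and at most $D(L+1)$ tests. Each test or update costs $O(Dm)$ operations and query evaluations, including its resets. ∎

**Theorem 8 (No updates).** *If $N\ge\Gamma$ and $s\ge\Gamma\sqrt N$, a variant of Cascade is $\epsilon_G$-DP and occupies $O(\sqrt{\Gamma N}\log k)$ words. With probability at least $1-\beta$, it is $\alpha$-accurate and makes no updates.*

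*Proof.* Take $m=\lceil\sqrt{\Gamma N}\rceil$, which satisfies (2), and redefine $\Lambda=1$, so that $g_D=p'$. Let $\lambda$ be the largest odd integer at most $\gamma^2\Gamma/(400\ell)$. Replace the top sample by $\lambda$ independent noisy CountSketches [19, 20].

Each sketch has a pairwise independent uniform hash $h$ into $d\in[m/\lambda,2m/\lambda]$ buckets and, independently, 4-wise independent uniform signs $\xi(v)$. It stores
$$Y_u=\sum_{v:h(v)=u}\xi(v)p'(v)+\mathrm{Lap}(\lambda/s).$$
The sketches take $O(m)$ words and together cost budget $2s/n$, as the top sample did. Let $\hat g_D(f)$ be the median of the $\lambda$ values $\sum_vf(v)\xi(v)Y_{h(v)}$. Computing it now takes $\tilde O(N)$ time.

For fixed $|f|\le1$, each value has mean $f\cdot p'$. On $E_1$ we have $\|p'\|_2^2\le b$, so its variance is at most
$$\frac{2\|f\|_2^2\|p'\|_2^2}d+\frac{2\lambda^2\|f\|_2^2}{s^2}\le\frac{16\ell\lambda}\Gamma+\frac{2\lambda^2}{\Gamma^2}\le\frac{\gamma^2}{10}.$$
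By the Chebyshev and Hoeffding inequalities, the median errs by more than $\gamma$ with probability at most $e^{-\lambda/4}=\exp(-\Omega(C\ell^{13}/a^4))$. This replaces Lemma 5 at the top level. The other proofs are unchanged. ∎

### A.4 Lower Bound

We use the following standard fact. Let the variables $Y_v$ be independent, each lying in an interval of length $K$. If $\sigma$ takes at most $2^S$ values, then
$$\sum_v\mathbb E\big(\mathbb E[Y_v\mid\sigma]-\mathbb EY_v\big)^2\le\frac{K^2}2\sum_vI(Y_v;\sigma)\le\frac{K^2S}2.\tag{7}$$
The first step is Pinsker's inequality. The second holds because independence bounds the sum of mutual informations by the entropy of $\sigma$.

**Lemma 9 (Finding a planted bin).** *Fix $V\subseteq\mathcal X$, $0<\mu\le1/2$ and $\theta_1,\dots,\theta_u\in\{\pm\mu\}$. Under $\mathbb E_0$, let $f_1,\dots,f_u\in\{\pm1\}^{\mathcal X}$ have independent entries, uniform on $V$. For $v\in V$, let $\mathbb E_v$ be the same law except that $f_j(v)$ has mean $\theta_j$.*

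*A deterministic algorithm reads $f_1,\dots,f_u$ in order, with $S$-bit states $\sigma_1,\dots,\sigma_u$. From its last state it computes $d\in\mathbb R^V$ with $\|d\|_2\le1$. Then $\Xi=\sum_{v\in V}\mathbb E_v|d(v)|$ satisfies*
$$\Xi\le\min\Big\{\sqrt N e^{\mu^2u/2},\ \ 2\sqrt N+\sqrt S\,e^{3\mu^2u},\ \ 2\sqrt N+4\mu^2uS\Big\}.\tag{8}$$

*Proof.* The likelihood ratios $W_v=\prod_j(1+\theta_jf_j(v))$ are independent under $\mathbb E_0$, and $\Xi=\mathbb E_0\sum_v|d(v)|W_v$.

*First bound.* Use Cauchy–Schwarz and $\mathbb E_0W_v^2=(1+\mu^2)^u$.

*Second bound.* Put $K=e^{3\mu^2u}$, so that $\mathbb E_0W_v^3=(1+3\mu^2)^u\le K$. Let $Y_v=W_v1[W_v\le K]$ and write
$$W_v=(W_v-Y_v)+\mathbb E_0Y_v+(Y_v-\mathbb E_0Y_v).$$
We have $\mathbb E_0(W_v-Y_v)^2\le\mathbb E_0W_v^3/K\le1$ and $\mathbb E_0Y_v\le1$. By Cauchy–Schwarz, each of the first two terms contributes at most $\sqrt N$ to $\Xi$. For the third, condition on $\sigma_u$. Cauchy–Schwarz and (7) bound its contribution by $K\sqrt S$.

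*Third bound.* Let $\Pi_0$ and $\Pi_v$ be the laws of the state sequence, and put $y_{j,v}=\mathbb E_0[f_j(v)\mid\sigma_{\le j}]$. Since $f_j$ is independent of the earlier states,
$$\Pi_v(\sigma_j\mid\sigma_{<j})=\Pi_0(\sigma_j\mid\sigma_{<j})\,(1+\theta_jy_{j,v}).$$
Use the chain rule, the bound $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, and $\mathbb E_0y_{j,v}=0$. Then apply (7) conditionally on $\sigma_{<j}$. This gives
$$\sum_v\mathrm{KL}(\Pi_0\|\Pi_v)\le\mu^2\sum_j\sum_v\mathbb E_0y_{j,v}^2\le2\mu^2uS .$$
For a function $\phi$ of the states with values in $[0,1]$, the triangle inequality gives $\sqrt{\mathbb E_v\phi}\le\sqrt{\mathbb E_0\phi}+\|\sqrt{\Pi_v}-\sqrt{\Pi_0}\|_2$. The square of this last norm is at most $\mathrm{KL}(\Pi_0\|\Pi_v)$. Hence $\mathbb E_v\phi\le2\mathbb E_0\phi+2\,\mathrm{KL}(\Pi_0\|\Pi_v)$. Take $\phi=|d(v)|$ and sum over $v$, using $\|d\|_1\le\sqrt N$. ∎

**Theorem 10 (Misses of any private cache).** *There is an absolute constant $c>0$ with the following property. Let $\epsilon_G\le1$, $\alpha\le1/8$ and $r=\lceil\epsilon_Gn\rceil$, with $4/\alpha^2\le r\le c\sqrt N/\alpha$. For every $\epsilon_G$-private $S$-bit cache, there are a database and a fixed sequence of $k$ Boolean queries on which the expected number of misses is at least*
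$$c\,\min\left\{k,\ \frac1{\alpha^2}\ln\frac{N^2}{\alpha^2r^2\min\{S,N\}}+\frac N{\alpha^3rS}\right\}.$$

*Proof.* The hypotheses give $r\le n$ and $4r\le\alpha^2r^2\le c^2N$, so $r\le N/2$.

*The instance.* Choose distinct bins $J_1,\dots,J_r$ uniformly at random. Split the rows into $r$ groups of size at most $2n/r\le2/\epsilon_G$, and place group $i$ in bin $J_i$. Let $\mu=4\alpha$. Independently for each $t$, draw a uniform $\theta_t\in\{\pm\mu\}$. Then draw $f_t\in\{\pm1\}^{\mathcal X}$ with independent entries, of mean $\theta_t$ on the bins $J_i$ and mean zero elsewhere. The query is $q_t=(1+f_t)/2$.

*Avoiding a miss requires correlation.* Fix $t$. Let $F(f)\in\{\pm1\}$ be the sign of $2P_t((1+f)/2)-1$, and put $\Delta=\mathbb E[F(f_t)\,\mathrm{sign}\,\theta_t]$. Given $\theta_t$, the value $f_t\cdot p$ has mean $\theta_t$ and variance at most $2/r$. By Chebyshev's inequality, $|f_t\cdot p-\theta_t|<2\alpha$ with probability at least $7/8$. When this holds and there is no miss, $F(f_t)=\mathrm{sign}\,\theta_t$. Therefore
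$$\Pr[\text{query }t\text{ is a miss}]\ge\frac{1-\Delta}2-\frac18.\tag{9}$$

*Splitting the correlation among groups.* Write $J_{-i}$ for the chosen bins other than $J_i$, and let $V_i=\mathcal X\setminus J_{-i}$. For $v\in V_i$, define $d_i(v)=\mathbb E_f[F(f)f(v)]$. Here $f$ has independent entries, of mean $\mu$ on $J_1,\dots,J_{i-1}$, mean $-\mu$ on $J_{i+1},\dots,J_r$, and mean zero on $V_i$. The vector $d_i$ depends only on $P_t$ and $J_{-i}$. Bessel's inequality gives $\|d_i\|_2\le1$.

Change the means on $J_1,\dots,J_r$ from $-\mu$ to $\mu$, one at a time. The $i$-th change adds $2\mu\,d_i(J_i)$ to $\mathbb E_fF(f)$. Given the $J_i$, the pair $(\theta_t,f_t)$ is independent of $P_t$. Hence
$$\Delta=\mu\sum_{i=1}^r\mathbb E\,d_i(J_i).$$

*Using privacy.* Let $x^{(i)}$ be the database with group $i$ moved to one fixed bin. It does not depend on $J_i$. Condition on all the $J$'s and all earlier queries. By group privacy, the expectation of $|d_i(J_i)|$ is at most $e^2$ times its value when the cache runs on $x^{(i)}$ with the same queries.

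In the run on $x^{(i)}$, condition instead on $J_{-i}$, on $\theta_1,\dots,\theta_{t-1}$ and on the tape. The bin $J_i$ is uniform on $V_i$, which has at least $N/2$ elements. Given $J_i=v$, the earlier queries have the law $\mathbb E_v$ of Lemma 9, with $u=t-1$. Writing $\Xi_u$ for the right side of (8), we obtain
$$\Delta\le\mu r\cdot e^2\cdot\frac{2\,\Xi_u}N=\frac{\Xi_u}{4Q},\qquad\text{where } Q=\frac N{32e^2\alpha r}.$$

*Counting misses.* By (9), query $t$ is a miss with probability at least $1/4$ whenever $\Xi_{t-1}\le Q$. For small $c$ we have $Q\ge4\sqrt N$. The three bounds in (8) then show that $\Xi_u\le Q$ for all $u$ up to
$$u^*=\max\left\{\frac1{6\mu^2}\ln\frac{Q^2}{4\min\{S,N\}},\ \ \frac Q{8\mu^2S}\right\}.$$
The expected number of misses is thus at least $\frac14\min\{k,u^*\}$.

Finally, $N^2/(\alpha^2r^2\min\{S,N\})\ge c^{-2}$. So for small $c$, the logarithm in $u^*$ is at least half the logarithm in the statement. This proves the bound on average over the random instance, and hence for some fixed database and query sequence. ∎
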